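# Lower bounds for exact Newton policy gradient algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate Newton method of Li, Gupta, Yu, Ying and Dhillon solves a regularized Markov decision process by splitting the Hessian into a diagonal matrix and a remainder, and discarding the remainder. We show that keeping the remainder destroys the guarantees of the method, even when the Hessian is negative definite and arbitrarily close to its diagonal approximation in relative terms. With unit steps, the exact Newton method can be attracted to a cycle on a three-state problem. On a strongly concave three-state problem, it converges to a non-optimal policy under exact line search and under every Wolfe line search. With arbitrary positive step sizes, its error can remain at least of order $1/k$ for $\Omega(|S|/(1-\gamma))$ iterations. The approximate method solves all these problems in two iterations. The exact Newton flow can also break down from starting points arbitrarily close to the optimum. Finally, we determine the local effect of the remainder: the worst-case constant of quadratic convergence is $\Theta(\log|S|)$, and the radius of contraction is $\Theta(1/\log|S|)$.

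## 1 Introduction

Let $\mathcal M=(S,A,P,r,\gamma)$ be a Markov decision process (MDP) with finite state and action sets, transition matrices $P^a$, rewards $r_s^a$ and discount factor $0<\gamma<1$. A policy $\pi$ selects action $a$ at state $s$ with probability $\pi_s^a$. These probabilities are positive unless the policy is described as a limit. We regularize with
$$
(h_\pi)_s=h(\pi_s)=\frac1{|A|}\sum_a\phi(|A|\pi_s^a).
$$
The function $\phi$ is called *admissible* if it is $C^2$ on $(0,\infty)$, $\phi''>0$, $\phi(1)=0$ and $\phi'(0+)=-\infty$. The main examples are the $\alpha$-divergences, for which
$$
\phi''(x)=x^{-1-\sigma},\qquad \sigma=(1-\alpha)/2\ge0 .
$$
The values $\alpha=1,0,-1$ give the KL, Hellinger and reverse KL divergences.

For a coefficient $\tau>0$ and a positive probability vector $\rho$, put
$$
Z_\pi=I-\gamma P_\pi,\quad v_\pi=Z_\pi^{-1}(r_\pi-\tau h_\pi),\quad w_\pi=Z_\pi^{-\top}\rho,\quad E(\pi)=\rho^\top v_\pi,
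$$
where $P_\pi$ and $r_\pi$ are the averages of $P^a$ and $r^a$ under $\pi$. The objective $E$ has a unique maximizer $\pi^*$, which has positive entries and does not depend on $\rho$ [6, 11]. Unless stated otherwise, $\rho$ is uniform.

Li, Gupta, Yu, Ying and Dhillon [11] split the Hessian as
$$
D^2E=\Lambda+\Delta,\qquad \Lambda=-\tau\,\mathrm{diag}\big(w_s|A|\phi''(|A|\pi_s^a)\big),
$$
and show that $\Delta=O(\|\pi-\pi^*\|)$. Preconditioning with $\Lambda$ alone gives their approximate Newton method. They prove that it converges quadratically near $\pi^*$ and that its flow converges globally. In their experiments it takes fewer than ten iterations, even with 135,000 states.

The approximation is motivated there by computational cost. The obvious way to improve the method is therefore to restore $\Delta$, and we ask what this would achieve if it cost nothing. Since $E$ need not be concave, some failures are to be expected. We exclude that explanation by controlling
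$$
\kappa(\pi)=\max_{\epsilon\ne0}\frac{|\epsilon^\top\Delta\epsilon|}{|\epsilon^\top\Lambda\epsilon|},
$$
where $\epsilon$ ranges over *tangent* vectors, those with $\sum_a\epsilon_s^a=0$ for all $s$. If $\kappa<1$, the Hessian is negative definite on the tangent space and lies between $(1+\kappa)\Lambda$ and $(1-\kappa)\Lambda$.

### 1.1 Contributions

- First, we show that restoring the remainder destroys global convergence, however small $\kappa$ is. The algorithm of [11] with the exact Hessian can cycle (Theorem 2.2). The classical damped Newton method can stall at a non-optimal policy under every Wolfe line search, and no positive step sizes give it a rate better than $1/k$ during $\Omega(|S|/(1-\gamma))$ iterations (Theorem 2.3). For every admissible regularizer, the exact Newton flow can cease to exist in finite time from an almost optimal policy (Theorem 2.4).

- Second, we prove matching upper and lower bounds on local convergence for every $\alpha$-divergence (Theorem 3.1). The remainder multiplies the worst-case constant of quadratic convergence by $\Theta(\log|S|)$. The upper bound does not depend on $\gamma$, $\tau$ or the rewards.

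### 1.2 Background and related work

For the KL divergence, the method of [11] is the entropy regularized natural policy gradient method [8], whose local quadratic convergence was proved in [4]. With unit step it is regularized policy iteration, which converges from every initial policy [6]. Z. Li et al. [12] identify it with Newton's method for the smoothed Bellman equation and obtain a dimension-free region of quadratic convergence for the Shannon entropy. Müller and Montúfar [15] treat it as an inexact Newton method in state-action space. Our subject is Newton's method for $E$ as a function of the policy, which is the method that [11] approximates.

Furmston and Lever [5] introduced a related decomposition of the Hessian for parameterized policies; see [13] for a recent use. The objections to the full Hessian in these works are its cost, the variance of its estimators and its indefiniteness. None of these causes the failures in Theorems 2.2, 2.3 and 3.1. We know of no earlier lower bounds for regularized MDPs in this regime.

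In general optimization, Newton's method with line search can converge to a non-stationary point, as shown by Mascarenhas [14] and, for strictly convex functions, by Jarre and Toint [7]. It can also be as slow as steepest descent on nonconvex functions [3]. Those objectives are constructed freely, whereas ours must be the value of an MDP. The stalling in Theorem 2.3 occurs at the boundary and resembles the failure of interior point methods found by Wächter and Biegler [17].

Our proofs use several classical tools: the exponential decay of the gradient along a Newton flow [2], the likelihood ratio formula [18], the Bellman equation for the variance [1, 16], and Khasminskii's moment argument [10]. The norm in the proof of Theorem 3.1 is modeled on the BMO norm of martingales [9].

## 2 Exact Newton method

### 2.1 The Newton equation

We drop the subscript $\pi$ when it is clear. Write $(Py)_s^a=(P^ay)_s$, and let $\equiv$ denote equality up to a term that depends only on $s$. Define
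$$
u_s^a=\big(r_s^a+\gamma(Pv)_s^a\big)/\tau-\phi'(|A|\pi_s^a),
$$
so that $u\equiv0$ at $\pi^*$. The derivatives of $v/\tau$ and of $\log w_s$ in a tangent direction $\epsilon$ are
$$
y=Z^{-1}(u\cdot\epsilon),\qquad m_s=\frac{(\gamma Z^{-\top}P_\epsilon^\top w)_s}{w_s},
$$
where $(u\cdot\epsilon)_s=\sum_au_s^a\epsilon_s^a$ and $(P_\epsilon)_{st}=\sum_a\epsilon_s^aP^a_{st}$. Hence
$$
DE[\epsilon]=\tau\sum_sw_s(u\cdot\epsilon)_s,\qquad 
\epsilon^\top\Delta\epsilon=2\tau\sum_sw_sm_s(u\cdot\epsilon)_s. \tag{2.1}
$$

The *exact Newton direction* is the tangent vector $\epsilon$ with $D^2E[\epsilon,\cdot]=-DE[\cdot]$ on the tangent space. Differentiating $w_su_s^a$ turns this condition into
$$
|A|\phi''(|A|\pi_s^a)\,\epsilon_s^a\equiv(1+m_s)u_s^a+\gamma(Py)_s^a. \tag{2.2}
$$
The *approximate Newton direction* is obtained by deleting $m$ and $y$. Given a direction and a step size $\eta>0$, we consider two updates:
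$$
\phi'(|A|\pi^+)\equiv\phi'(|A|\pi)+\eta|A|\phi''(|A|\pi)\,\epsilon, \tag{M}
$$
$$
\pi^+=\pi+\eta\epsilon. \tag{A}
$$
The mirror update (M) determines a unique policy [11, §2.2]. With the approximate direction and $\eta=1$, it is the algorithm of [11]. The additive update (A) is the classical damped Newton step, and $\eta$ must keep $\pi^+$ positive.

With two actions we use the scalars $p_s=\pi_s^1$, $\epsilon_s=\epsilon_s^1$ and $u_s=u_s^1-u_s^2$, and we write $h(p)=\frac12(\phi(2p)+\phi(2-2p))$. Then (2.2) and (M) become
$$
h''(p_s)\epsilon_s=(1+m_s)u_s+\gamma\big((P^1-P^2)y\big)_s,\qquad h'(p_s^+)=h'(p_s)+\eta h''(p_s)\epsilon_s. \tag{2.3}
$$

All our examples exploit the factor $1+m_s$. It rescales, and can reverse, the correction at $s$ according to the predicted change in the occupancy of $s$. The following lemma, proved in Section 5.1, bounds this factor.

**Lemma 2.1.** *Let $\rho$ be any positive probability vector and let $\epsilon$ be tangent. Put $F_s=\sum_a(\epsilon_s^a)^2/\pi_s^a$ and $B=\max\{\|\epsilon/\pi\|_\infty,\|Z^{-1}F\|_\infty^{1/2}\}$. Then for every $s$,*
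$$
\text{(a)}\quad w_sm_s^2\le\frac{2\,w^\top F}{1-\gamma},\qquad\qquad\text{(b)}\quad|m_s|\le4B\log\frac3{\rho_s}.
$$

### 2.2 Cycling with unit steps

We first make a single change to the algorithm of [11]: the matrix $\Lambda$ is replaced by the exact Hessian. The proof is given in Section 5.2.

**Theorem 2.2.** *Let $\alpha=1$ or $-1<\alpha\le0$. There are $\gamma_0<1$ and $\tau_0>0$ such that, for all $\gamma\ge\gamma_0$ and $\tau\le\tau_0$, some deterministic MDP with three states, two actions and rewards in $[0,1]$ has the following properties.*

*(a) For every $\kappa_0\in(0,1)$, there is a nonempty open set of initial policies from which the exact Newton method with update (M) and $\eta=1$ approaches a cycle of four non-optimal limit policies. The iterates satisfy $\kappa(\pi^{(k)})\le\kappa_0$ for all $k$, and $\kappa(\pi^{(k)})\to0$.*

*(b) The algorithm of [11] reaches $\pi^*$ in two iterations from every initial policy.*

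*For the KL divergence one can take $\gamma_0=0.999$ and $\tau_0=0.24$.*

### 2.3 Line searches and arbitrary step sizes

The usual remedy for cycling is a line search along (A). Every Wolfe line search enforces, for a fixed $c_2\in[0,1)$, the curvature condition
$$
DE(\pi^+)[\epsilon]\le c_2\,DE(\pi)[\epsilon]. \tag{2.4}
$$
Exact line search satisfies it with $c_2=0$. The next theorem is proved in Section 5.3.

**Theorem 2.3.** *Use the KL divergence. Let $\kappa_0\in(0,1)$ and $n\ge3$, and suppose that*
$$
N:=\frac{\kappa_0^2}{25}\cdot\frac{\gamma(1+\gamma(n-1))}{1-\gamma^2}\ge8,\qquad\tau\le\frac1{40\log N}.
$$
*There is an MDP with $n$ states, two actions and rewards in $[0,1]$ on which $E$ is strongly concave and $\kappa(\pi)\le\kappa_0$ for every policy. Starting from the uniform policy, the following hold.*

*(a) For any positive step sizes, the exact Newton method with update (A) satisfies*
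$$
E(\pi^*)-E(\pi^{(k)})\ge\frac{\gamma}{1-\gamma}\cdot\frac1{32k+16}\qquad\text{for }0\le k\le\frac{N-4}8 .
$$

*(b) If the step sizes satisfy (2.4) and $\tau\le(1-c_2)/(40\log N)$, these iterates converge to a non-optimal limit, and*
$$
E(\pi^*)-E(\pi^{(k)})\ge\frac{\gamma}{32(1-\gamma)}\qquad\text{for all }k.
$$

*(c) With the approximate direction, update (A) with exact line search converges to $\pi^*$. The algorithm of [11] reaches $\pi^*$ in two iterations.*

**Remark.** Parts (b) and (c) compare methods with the same update and the same line search, so the failure is caused by $\Delta$. Three states suffice, for instance with $\gamma=0.999$ and $\kappa_0=1/2$. For the parameters of the industrial example in [11], namely $n=135{,}000$, $\gamma=0.99$ and $\tau=0.001$, part (a) with $\kappa_0=1/2$ covers more than 8,000 iterations.

### 2.4 Breakdown of the exact Newton flow

As $\eta\to0$, both updates give the *exact Newton flow* $d\pi/dt=\epsilon(\pi)$, defined where the Hessian is nonsingular. We measure the distance to the optimum by
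$$
d(\pi)=\max\Big\{\|\pi/\pi^*-1\|_\infty,\ \sqrt{\|v_{\pi^*}-v_\pi\|_\infty/\tau}\Big\},
$$
which controls both the policy and its value at every state. The approximate flow converges globally [11, §2.3]. The exact flow has no neighborhood of convergence that is uniform over MDPs, as we prove in Section 5.4.

**Theorem 2.4.** *For every admissible $\phi$ and every $\gamma\in(0,1)$, there is $\tau_0>0$ with the following property. For all $\tau\le\tau_0$ and $\delta\in(0,1)$, there are a two-action MDP with rewards in $[0,1]$ and a policy with $d(\pi)\le\delta$ and $\kappa(\pi)\le\delta$ from which the exact Newton flow exists only for a finite time. As that time is approached, the Hessian degenerates while the gradient stays bounded away from zero.*

## 3 Quadratic Convergence

On a fixed MDP with a smooth regularizer, the exact Newton method converges quadratically near $\pi^*$. The next theorem determines how the constant and the neighborhood depend on the size of the problem. It holds for both updates with $\eta=1$. We set $d(\pi^+)=\infty$ if (A) does not produce a policy. The proof is given in Section 5.5.

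**Theorem 3.1.** *Use an $\alpha$-divergence with $\alpha\le1$, and let $\pi^+$ be the result of one exact Newton step from $\pi$.*

*(a) There are $c,C>0$, depending only on $\alpha$ and $|A|$, such that the following holds for every MDP, every $\tau$ and every $\rho$. If $\Gamma=\log(3/\min_s\rho_s)$ and $d(\pi)\le c/\Gamma$, then $\kappa(\pi)\le1/2$ and*
$$
d(\pi^+)\le C\,\Gamma\,d(\pi)^2 .
$$

*(b) There are $c',C'>0$, depending only on $\alpha$ and $\gamma$, such that the following holds for all $n\ge C'$, $0<\delta\le c'$ and $\tau>0$. Some two-action MDP with $n$ states and uniform $\rho$ has a policy with $d(\pi)\le\delta$, $\kappa(\pi)\le C'\delta$ and*
$$
d(\pi^+)\ge c'\min\big\{1,\ \delta\,(n^{c'\delta}-1)\big\}.
$$

Since $n^{c'\delta}-1\ge c'\delta\log n$, the factor $\Gamma=\log(3n)$ in (a) is sharp for uniform $\rho$. When $\delta$ is a large multiple of $1/\log n$ and $n$ is large, (b) gives $d(\pi^+)>d(\pi)$. Thus, for fixed $\alpha$ and $\gamma$, the largest radius within which an exact Newton step reduces $d$ on all two-action MDPs with $n$ states is $\Theta(1/\log n)$.

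**Remark.** Deleting the operator $K$ from the proof of (a) gives the same estimate for the approximate method with $\Gamma$ replaced by $1$, in line with the dimension-free result of [12]. The logarithm is therefore due entirely to the remainder.

## 4 Examples

Each example has two actions and $n$ states. An *idle* state has no incoming transitions, zero rewards and two identical actions. Rewards that are not specified are zero.

### 4.1 Example I

This family is used for Theorems 2.2 and 2.3. It has a hub $0$, two leaves $1,2$ and $n-3$ idle states.

- At the hub, action 1 leads to leaf 1 with probability $\nu$ and to leaf 2 otherwise. Action 2 earns $\tau L$ and leads to leaf 2.
- At leaf $j$, action 1 earns $\tau\beta_j$.
- Both actions at a leaf or an idle state lead to the hub.

The occupancy of the hub does not depend on the policy:
$$
w_0=\frac{1+\gamma(n-1)}{n(1-\gamma^2)},\quad w_1=\gamma w_0(\nu p_0+\omega),\quad w_2=\gamma w_0(1-\nu p_0+\omega),\quad\omega:=\frac1{n\gamma w_0}.
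$$
With $f_j(p)=\beta_jp-h(p)$, the objective is
$$
E/\tau=w_0\big(L(1-p_0)-h(p_0)\big)+w_1f_1(p_1)+w_2f_2(p_2)-\frac1n\sum_{s\text{ idle}}h(p_s). \tag{4.1}
$$
Consequently, for $j=1,2$,
$$
u_j=\beta_j-h'(p_j),\qquad u_0=-L+\gamma\nu\big(f_1(p_1)-f_2(p_2)\big)-h'(p_0).
$$
The only nonzero entries of $\Delta$ are $\Delta_{01}=\Delta_{10}=\tau\gamma\nu w_0u_1$ and $\Delta_{02}=\Delta_{20}=-\tau\gamma\nu w_0u_2$. Writing $\chi_j=u_j^2/h''(p_j)$, we obtain
$$
\kappa^2=\frac{\gamma\nu^2}{h''(p_0)}\Big(\frac{\chi_1}{\nu p_0+\omega}+\frac{\chi_2}{1-\nu p_0+\omega}\Big). \tag{4.2}
$$
At the leaves, the Newton equation reads
$$
h''(p_j)\epsilon_j=(1+m_j)u_j,\qquad m_1=\frac{\nu\epsilon_0}{\nu p_0+\omega},\qquad m_2=\frac{-\nu\epsilon_0}{1-\nu p_0+\omega}. \tag{4.3}
$$
At the hub it reads $h''(p_0)\epsilon_0=u_0+\gamma\nu(u_1\epsilon_1-u_2\epsilon_2)$. Substituting (4.3) gives
$$
(1-\kappa^2)\,h''(p_0)\,\epsilon_0=u_0+\gamma\nu(\chi_1-\chi_2). \tag{4.4}
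$$

The algorithm of [11] solves every member of this family in two iterations. The first iteration makes the leaves and the idle states optimal, and the second makes the hub optimal.

### 4.2 Example II

This example is used for Theorem 2.4. It has a chain $1,\dots,\ell$, a side state $\mathsf b$, a loop state $\mathsf z=\ell+1$, an absorbing state $\mathsf o$, and at least $n/2$ idle states.

- An idle state leads to $1$ or $\mathsf b$ with equal probability.
- At a chain state $j$, action 1 leads to $j+1$ and action 2 leads to $\mathsf b$.
- Both actions at $\mathsf b$ lead to $\mathsf o$.
- At $\mathsf z$, action 1 stays at $\mathsf z$ and action 2 leads to $\mathsf o$.

Fix $p^*\in(1/2,1)$. Choose the two rewards at $\mathsf z$ so that their mean under $(p,1-p)$ is $\tau\big(h(p^*)+h'(p^*)(p-p^*)\big)$. Then $v_{\pi^*}=0$, and $\pi^*$ is uniform except for $p_{\mathsf z}=p^*$. If $p_{\mathsf o}=1/2$, then $v_{\mathsf z}=-\tau\Psi(p_{\mathsf z})$, where
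$$
\Psi(p)=\frac{h(p)-h(p^*)-h'(p^*)(p-p^*)}{1-\gamma p}.
$$
At $p=1/2$ the numerator is at most $h'(p^*)/2$ and has derivative $-h'(p^*)$. Therefore
$$
(1-\gamma/2)\,\Psi''(1/2)\le h''(1/2)-\frac{2\gamma(1-\gamma)h'(p^*)}{(1-\gamma/2)^2}.
$$
We take $p^*$ close enough to $1$ that $\Psi''(1/2)<0$. Note also that $\Psi(p^*)=\Psi'(p^*)=0<\Psi''(p^*)$.

For $\tau\le\tau_0(\phi,\gamma)$, adding $1/2$ to all rewards puts them in $[0,1]$. This shifts every value by the same constant, so we work with the unshifted rewards.

### 4.3 Example III

This example is used for Theorem 3.1(b). It has a chain $1,\dots,\ell$ with $\ell=\lfloor\log(n/3)/\log(4/\gamma)\rfloor$, an absorbing state $\mathsf o=\ell+1$, and idle states that lead to $1$. At a chain state $j$, action 1 leads to $j+1$ and action 2 leads to $\mathsf o$. All rewards vanish, so $\pi^*$ is uniform and $v_{\pi^*}=0$.

## 5 Proofs

### 5.1 Proof of Lemma 2.1

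Run the chain under $\pi$ from the initial distribution $\rho$, stopping after each action with probability $1-\gamma$. Let $n_s$ be the number of visits to $s$, and put
$$
M=\sum_t\epsilon_{s_t}^{a_t}/\pi_{s_t}^{a_t},\qquad Q=\sum_tF_{s_t}.
$$
Then $w_s=\mathbb En_s$. Differentiating the probabilities of trajectories, whose lengths have a geometric tail, gives $w_sm_s=\mathbb E[n_sM]$. The increments of $M$ have conditional mean zero, so $\mathbb EM^2=\mathbb EQ=w^\top F$. By the Markov property,
$$
\mathbb En_s^2\le2w_s(Z^{-1})_{ss},\qquad(Z^{-1})_{ss}\le\min\{1/(1-\gamma),\ w_s/\rho_s\}.
$$
Part (a) follows from the Cauchy–Schwarz inequality.

For (b), assume $B>0$ and let $\lambda=\pm1/(4B)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, successive conditioning gives $\mathbb E\exp(2\lambda M-4\lambda^2Q)\le1$. Expanding $Q^j$ over ordered times and conditioning successively gives $\mathbb EQ^j\le j!\,B^{2j}$, so $\mathbb E\exp(4\lambda^2Q)\le4/3$. By Cauchy–Schwarz, $\mathbb Ee^{\lambda M}\le(4/3)^{1/2}$.

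The density $f=n_s/w_s$ satisfies $\mathbb Ef^2\le2/\rho_s$. Jensen's inequality now gives
$$
e^{\lambda m_s}\le\big(\mathbb E[fe^{\lambda M/2}]\big)^2\le\mathbb Ef^2\cdot\mathbb Ee^{\lambda M}\le3/\rho_s.
$$
Using both signs of $\lambda$ proves (b). ∎

### 5.2 Proof of Theorem 2.2

Use Example I with $n=3$, $\nu=1$, $L=0$ and $\beta_1=\beta_2=b/\gamma$. Here $b=h'(\hat p)$, and $\hat p\in(1/2,1)$ is chosen in Step 2. The rewards lie in $[0,1]$ when $\tau\le\gamma_0/b$. Part (b) was shown in Section 4.1.

**Step 1: the dynamics near the boundary.** Let $\theta=h'(p_0)$ and $R=\min\{|u_1|,|u_2|\}$. By (2.3) and (4.3), one iteration gives exactly
$$
u_j^+=-m_ju_j\quad(j=1,2),\qquad\epsilon_0=(\theta^+-\theta)/h''(p_0). \tag{5.1}
$$
Since $\sigma<1$, the function $h$ is continuous on $[0,1]$, and $h(0)=h(1)$. Moreover, $\chi_j\to0$ as $|u_j|\to\infty$. Indeed, if $t$ is the distance from $p_j$ to $\{0,1\}$, then $\chi_j=O(t\log^2t)$ for $\sigma=0$, and $\chi_j=O(t^{1-\sigma})$ otherwise.

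Thus $\kappa\to0$ as $R\to\infty$, by (4.2). Also, $p_j\to1$ as $u_j\to-\infty$ and $p_j\to0$ as $u_j\to+\infty$. Equation (4.4) therefore gives, uniformly for $|\theta|\le b+1$,
$$
\theta^+=b\,\big(\mathbf 1_{\{u_1<0\}}-\mathbf 1_{\{u_2<0\}}\big)+o(1)\qquad(R\to\infty). \tag{5.2}
$$

By (4.3) and (5.1), a positive $\epsilon_0$ reverses the sign of $u_1$ and preserves that of $u_2$. A negative $\epsilon_0$ does the opposite. Without the error term in (5.2), each row of the following table leads to the next, and the last leads to the first. We use $h''(1/2)=4$.

| $\theta$ | $p_0$ | signs of $(u_1,u_2)$ | $\theta^+$ | $\epsilon_0$ |
|---|---|---|---|---|
| $0$ | $1/2$ | $(-,+)$ | $b$ | $b/4$ |
| $b$ | $\hat p$ | $(+,+)$ | $0$ | $-b/h''(\hat p)$ |
| $0$ | $1/2$ | $(+,-)$ | $-b$ | $-b/4$ |
| $-b$ | $1-\hat p$ | $(+,+)$ | $0$ | $b/h''(\hat p)$ |

**Step 2: growth over one period.** For either leaf, the product of $|m_j|$ over the four rows is
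$$
G(\omega)=\frac{b^4}{16\,h''(\hat p)^2\,(1/2+\omega)^2(\hat p+\omega)(1-\hat p+\omega)},\qquad\omega=\frac{1-\gamma^2}{\gamma(1+2\gamma)}.
$$
For the KL divergence take $b=4$. Then $G(0)=64e^4/(1+e^4)^2>1.13$. For $\gamma\ge0.999$ we have $\omega<0.00067$ and $G(\omega)>1.08$.

For $1/2\le\sigma<1$, let $t=1-\hat p\to0$. Then $b\sim(2t)^{-\sigma}/\sigma$ and $h''(\hat p)\sim(2t)^{-\sigma}/t$, so
$$
G(0)\sim\frac{(2t)^{1-2\sigma}}{8\sigma^4}.
$$
The limit is $2$ for $\sigma=1/2$ and is infinite for $\sigma>1/2$. In every case we can fix $\hat p$, and then $\gamma_0$, so that $G:=G(\omega)>1$ for all $\gamma\ge\gamma_0$.

**Step 3: attraction.** Choose $\zeta\in(0,1)$ so small that, whenever $\theta$ and $\theta^+$ are within $\zeta$ of a row of the table, each $m_j$ has the sign it has in that row and at least $G^{-1/8}$ times the modulus. Choose $R_0$ so that $R\ge R_0$ implies $\kappa\le\kappa_0$ and an error below $\zeta$ in (5.2).

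Start with $|\theta|<\zeta$, $u_1<-R_1$ and $u_2>R_1$. These conditions define a nonempty open set. If $R_1$ is a sufficiently large multiple of $R_0$, then $R\ge R_0$ during the next four iterations. These iterations follow the table, multiply each $|u_j|$ by at least $G^{1/2}$, and end in the same open set.

By induction $R\to\infty$. Hence $\kappa\to0$, and by (5.2) the iterates approach the four limit policies in the table. These are deterministic at the leaves, so none is optimal. ∎

### 5.3 Proof of Theorem 2.3

Use Example I with $\nu=\kappa_0^2/25$, $L=1/\tau$, $\beta_1=8$ and $\beta_2=0$. Then $\nu/\omega=N$ and $L\ge40\log N$. Here $h'(p)=\log\frac p{1-p}$ and $h''(p)=\frac1{p(1-p)}$.

**Step 1: concavity.** If $\theta=h'(p)$, then $h''(p)=4\cosh^2(\theta/2)$ and $1+|\theta|\le2\cosh(\theta/2)$. Hence $\chi_1\le81/4$ and $\chi_2\le1$ at every policy. By (4.2),
$$
\kappa^2\le\nu(\chi_1+\chi_2)\le\kappa_0^2.
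$$
In the coordinates $p_s$ we have $-\Lambda\succeq(4\tau/n)I$, so $E$ is strongly concave. Its slope along a ray tends to $-\infty$ at the boundary, so exact line search is well defined.

**Step 2: one exact Newton step.** Leaf 2 and the idle states have $u_s=0$ and remain uniform. Write
$$
p=p_0,\quad z=p_1,\quad u=u_1,\quad m=m_1,\quad U=-u_0,\quad J=p+1/N,
$$
so that $\epsilon_0=mJ$. Suppose that
$$
1/N\le p\le1/2,\qquad z\le1/2. \tag{5.3}
$$
Then $u\ge8$. Since $|\gamma\nu f_1|\le1$, we have
$$
L-\log N-1\le U\le L+1. \tag{5.4}
$$
Also $p(1-p)/J\ge1/4$ and $\gamma\nu\chi_1\le1$. Equation (4.4) therefore gives $-m\ge(U-1)/4\ge L/8$.

For a step size $\eta>0$, put $\lambda=-\eta m$ and $\lambda'=-\eta(1+m)$. Then $\frac45\lambda\le(1-8/L)\lambda\le\lambda'\le\lambda$, and
$$
J^+=(1-\lambda)J,\qquad z^+=z\big(1-\lambda'u(1-z)\big).
$$
Both $p$ and $z$ decrease, although the partial derivative of $E$ in $z$ is positive. The requirement $z^+>0$ limits the step. In addition, $u$ is a convex function of $z$ on $(0,1/2]$, with derivative $-1/(z(1-z))$. These two facts give
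$$
\lambda'<\frac2u\le\frac14,\qquad\lambda<\frac5{2u}\le\frac5{16},\qquad u^+\ge(1+\lambda')u. \tag{5.5}
$$

Finally, compare $\pi$ in (4.1) with the limit policy obtained by setting $p=0$. Since $h(p)-h(0)\ge p\log p-p$ and $w_0\ge\gamma/(2(1-\gamma))$,
$$
E(\pi^*)-E(\pi)\ge\tau w_0\,p\,(L-\log N-2)\ge\frac{\gamma\,p}{4(1-\gamma)}. \tag{5.6}
$$

**Step 3: proof of (a).** In this step and the next, subscripts count iterations. Initially $p_0=z_0=1/2$ and $u_0=8$. Suppose that (5.3) holds through iteration $k$.

We have $\sum_{i<k}\lambda_i\le\log(J_0/J_k)\le\log N$. By (5.5), $1/u_i-1/u_{i+1}\ge\frac45\lambda_i'/u_i$. Hence
$$
\sum_{i<k}\lambda_i^2\le\frac{25}8\sum_{i<k}\frac{\lambda_i'}{u_i}\le\frac{25}8\cdot\frac5{32}<\frac12 .
$$
Each step multiplies $uJ$ by at least $(1+\lambda')(1-\lambda)\ge1-8\lambda/L-\lambda^2$. It follows that
$$
u_kJ_k\ge4\Big(1-\frac15-\frac12\Big)>1.
$$
Using (5.5) again,
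$$
\frac1{J_{k+1}}-\frac1{J_k}=\frac{\lambda_k}{(1-\lambda_k)J_k}\le\frac{16}{11}\cdot\frac5{2u_kJ_k}<4 .
$$
By induction, $J_k\ge1/(4k+2)\ge2/N$ for $k\le(N-4)/8$. This preserves (5.3) and gives $p_k\ge J_k/2\ge1/(8k+4)$. Now (5.6) proves (a).

**Step 4: proof of (b).** We show by induction that $u_k\ge8\cdot3^k$ and $p_k\ge1/8$. If this holds through iteration $k$, then (5.5) gives $\sum_{i\le k}\lambda_i\le15/32$. Hence $J_{k+1}\ge J_0/2$ and $p_{k+1}\ge1/8\ge1/N$. In particular, (5.4) holds at both ends of the step from $k$ to $k+1$.

For that step, (2.1) and (4.3) give
$$
DE(\pi)[\epsilon]\le\tau w_0|m|J\,U,\qquad DE(\pi^+)[\epsilon]\ge\tau w_0|m|J\,(U^+-\nu zu\,u^+).
$$
The curvature condition (2.4) therefore forces
$$
\nu zu\,u^+\ge U^+-c_2U\ge(1-c_2)L-\log N-2\ge8.
$$
Since $z\le e^{8-u}$, $\nu\le1/25$ and $u\ge8$, we obtain $u^+\ge200\,e^{u-8}/u\ge3u$. This completes the induction.

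Thus $z_k\to0$, while $p_k$ decreases to a limit of at least $1/8$. Now (5.6) proves (b).

**Step 5: proof of (c).** The second assertion was shown in Section 4.1. For the first, the approximate direction is $\epsilon_s=p_s(1-p_s)u_s$, and $u_s+h'(p_s)$ is bounded over all policies. Hence $\epsilon_s/p_s$ and $-\epsilon_s/(1-p_s)$ are bounded below. There is thus a fixed interval of step sizes on which every probability keeps at least half its value.

On that interval, $\kappa\le1$ implies that the second derivative of $E$ along the ray is at most a constant times $X=\sum_sp_s(1-p_s)u_s^2$ in modulus. The initial slope is at least $\tau X/n$. Exact line search therefore gains at least a fixed multiple of $X$, and so $X\to0$.

Every limit point consequently has $p_s\in\{0,1\}$ or $u_s=0$ at each state. There are finitely many such points: three choices at each leaf or idle state, and then three at the hub. By strong concavity, each gain is also at least a fixed multiple of the squared length of the step. The steps therefore tend to zero, and the sequence converges.

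If $p_s\to0$, then $u_s\to+\infty$ and $p_s$ eventually increases, a contradiction. The case $p_s\to1$ is symmetric. The limit is thus an interior stationary point, which is $\pi^*$. ∎

### 5.4 Proof of Theorem 2.4

Use Example II, and measure rewards and values in units of $\tau$.

**Step 1: the initial policy.** Take $p_{\mathsf b}>1/2$ with $b_0=h(p_{\mathsf b})$ small. Take $p_{\mathsf z}\in(1/2,p^*)$ so close to $p^*$ that $\Psi(p_{\mathsf z})\le\gamma b_0$ and $\Psi'(p_{\mathsf z})\ne0$. Let the idle states and $\mathsf o$ be uniform. Going backward along the chain, choose $p_j$ so that $u_j=0$, that is,
$$
h'(p_j)=\gamma\big(v_{j+1}+h(p_{\mathsf b})\big). \tag{5.7}
$$
This choice maximizes $v_j$ given $v_{j+1}$ and $v_{\mathsf b}$. Comparison with $p_j=1/2$ gives $v_j\ge\gamma(v_{j+1}-b_0)/2$. By induction $-\gamma b_0\le v_j\le0$, and hence
$$
\gamma(1-\gamma)b_0\le h'(p_j)\le b_0. \tag{5.8}
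$$

Only $u_{\mathsf b}$ and $u_{\mathsf z}$ are nonzero. By (2.1) and Lemma 2.1(a), $\kappa\le C(|u_{\mathsf b}|+|u_{\mathsf z}|)$, where $C$ does not depend on $\ell$ or $n$. We can therefore fix $p_{\mathsf b}$ and $p_{\mathsf z}$, independently of $\ell$ and $n$, so that $d(\pi)\le\delta$ and $\kappa(\pi)\le\delta$.

**Step 2: the inflow to the loop state collapses.** Suppose that the flow exists on $[0,T]$. The Hessian is nonsingular there, so it remains negative definite. The definition of the flow gives
$$
\nabla E(\pi(t))=e^{-t}\,\nabla E(\pi(0)). \tag{5.9}
$$
In particular, (5.7) and $p_{\mathsf o}=1/2$ hold at all times. Since $\gamma/4\le w_{\mathsf b}\le1$, we also have
$$
0<h'(p_{\mathsf b}(T))\le(4/\gamma)e^{-T}h'(p_{\mathsf b}(0)).
$$
Fix $T$, independently of $\ell$ and $n$, so that this forces $h(p_{\mathsf b}(T))\le(1-\gamma)b_0/2$. By (5.7) and $v\le0$, we get $h'(p_j(T))\le\gamma(1-\gamma)b_0/2$. Comparing with (5.8), there are constants $0<p_-<p_+$, independent of $\ell$ and $n$, with $p_j(T)\le p_-$ and $p_j(0)\ge p_+$ for all $j$.

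Let $Y=1/n+\gamma w_\ell p_\ell$ be the inflow to $\mathsf z$. Then
$$
Y(0)\ge\frac\gamma4(\gamma p_+)^\ell,\qquad Y(T)\le(\gamma p_-)^\ell+\frac1{n(1-\gamma)}.
$$
Choosing $\ell$ large, and then $n$ large, makes $Y(0)/Y(T)$ as large as we wish.

**Step 3: the contradiction.** Along the flow, $\partial E/\partial p_{\mathsf z}=-Y\Psi'(p_{\mathsf z})$ and $\partial^2E/\partial p_{\mathsf z}^2=-Y\Psi''(p_{\mathsf z})$. By (5.9), $p_{\mathsf z}(t)$ never equals $p^*$. By negative definiteness, it never equals $1/2$. Thus $p_{\mathsf z}(T)\in(1/2,p^*)$, and
$$
\max_{[1/2,\,p^*]}|\Psi'|\ \ge\ |\Psi'(p_{\mathsf z}(T))|=e^{-T}\,\frac{Y(0)}{Y(T)}\,|\Psi'(p_{\mathsf z}(0))|.
$$
This is false for suitable $\ell$ and $n$. The flow therefore ceases to exist by time $T$.

While the flow exists, $E$ increases. Together with $v\le0$, this keeps $v$ bounded. By (5.9) and $w_s\ge1/n$, the $u_s$ are also bounded. Hence all $h'(p_s)$ are bounded, and the flow stays away from the boundary. It can end only through degeneration of the Hessian. By (5.9), the gradient stays bounded away from zero. ∎

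### 5.5 Proof of Theorem 3.1

Rescale the rewards so that $\tau=1$. In Steps 1–4, constants depend only on $\sigma$ and $|A|$, and $\delta=d(\pi)\le c/\Gamma$ with $c$ sufficiently small.

**Step 1: a norm adapted to $\pi$.** Put $x=|A|\pi$. For a vector $b\in\mathbb R^S$ and an array $\zeta\in\mathbb R^{S\times A}$, define
$$
[b]=\big\|Z^{-1}|b|\big\|_\infty,\qquad|\zeta|_s^2=\sum_a\frac{(\zeta_s^a)^2}{\pi_s^a(x_s^a)^\sigma},\qquad\|\zeta\|_\pi=\|\zeta/\pi\|_\infty+\big[|\zeta|^2\big]^{1/2}.
$$
Since $Z^{-1}$ is nonnegative, $[bb']\le[b^2]^{1/2}[b'^2]^{1/2}$. Since $x\le|A|$, we have $\sum_a(\zeta_s^a)^2/\pi_s^a\le C|\zeta|_s^2$.

The projection onto the tangent space that is orthogonal for $|\cdot|_s$ is
$$
\Pi\zeta=\zeta-\pi x^\sigma\,\frac{\sum_a\zeta^a}{\sum_a\pi^a(x^a)^\sigma}.
$$
The denominator is at least $1$ by Jensen's inequality, so $\|\Pi\zeta\|_\pi\le C\|\zeta\|_\pi$. Put $\mathcal G\zeta=\Pi(\pi x^\sigma\zeta)$. This operator annihilates arrays that depend only on $s$. We need two estimates for it.

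First, let $y=Z^{-1}b$, and let $V(y)_s$ be the variance of $\gamma(Py)_s^a$ under $a\sim\pi_s$. Then
$$
V(y)\le\gamma P_\pi(y^2)-(y-b)^2\le-Z(y^2)+2yb.
$$
Applying $Z^{-1}$, and using $\|y\|_\infty\le[b]$ and $|\mathcal G(\gamma Py)|^2\le CV(y)$, we get
$$
[V(y)]\le2[b]^2,\qquad\|\mathcal G(\gamma Py)\|_\pi\le C[b]. \tag{5.10}
$$

Second, let $\tilde\pi$ be a policy with $t=\|\tilde\pi/\pi-1\|_\infty\le1/2$, and put $\tilde x=|A|\tilde\pi$. Entrywise,
$$
\pi x^\sigma\big(\phi'(\tilde x)-\phi'(x)\big)=\pi\int_1^{\tilde\pi/\pi}\xi^{-1-\sigma}d\xi=(\tilde\pi-\pi)(1+O(t)).
$$
Therefore
$$
\big\|\mathcal G\big(\phi'(\tilde x)-\phi'(x)\big)-(\tilde\pi-\pi)\big\|_\pi\le Ct\,\|\tilde\pi-\pi\|_\pi. \tag{5.11}
$$

**Step 2: the Newton direction.** Let $e=v_{\pi^*}-v_\pi$ and $\epsilon^*=\pi^*-\pi$. The optimality condition at $\pi^*$ gives
$$
Ze=D,\qquad D_s=h(\pi_s)-h(\pi_s^*)-\nabla h(\pi_s^*)\cdot(\pi_s-\pi_s^*). \tag{5.12}
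$$
Thus $[D]=\|e\|_\infty\le\delta^2$. Since $D_s$ is comparable to $|\epsilon^*|_s^2$, we have $\|\epsilon^*\|_\pi\le C\delta$.

The optimality condition also gives $u\equiv\phi'(|A|\pi^*)-\phi'(x)-\gamma Pe$. By (5.10) and (5.11), the approximate direction $g=\mathcal Gu$ satisfies $\|g-\epsilon^*\|_\pi\le C\delta^2$.

Equation (2.2) reads $\epsilon=g+K\epsilon$, where
$$
K\epsilon=mg+\mathcal G(\gamma Py)
$$
is the operator $-\Lambda^{-1}\Delta$ on the tangent space. Lemma 2.1(b) gives $\|m\|_\infty\le C\Gamma\|\epsilon\|_\pi$. Also $|(u\cdot\epsilon)_s|\le|g|_s|\epsilon|_s$, so $[u\cdot\epsilon]\le\|g\|_\pi\|\epsilon\|_\pi$. With (5.10), this yields
$$
\|K\|_\pi\le C\Gamma\delta\le1/2.
$$
Since $\kappa$ is the spectral radius of $K$, we have $\kappa\le1/2$. The Neumann series gives $\|\epsilon\|_\pi\le C\delta$ and $\|\epsilon-\epsilon^*\|_\pi\le C\Gamma\delta^2$.

**Step 3: the new policy.** We claim that both updates satisfy
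$$
\|\pi^+-\pi\|_\pi\le C\delta,\qquad\|\pi^+-\pi^*\|_\pi\le C\Gamma\delta^2. \tag{5.13}
$$
For (A) this is Step 2. For (M), we have $\pi^+/\pi=\psi(\epsilon/\pi+c_sx^\sigma)$. Here $c_s$ is the normalizing constant, and $\psi(\xi)=1+\xi+O(\xi^2)$ is the inverse of $\phi'(\cdot)-\phi'(1)$.

Put $t=\|\epsilon/\pi\|_\infty\le C\delta$. For any constant $q$ with $|q|\le t$,
$$
\sum_a\pi^a\psi\big(\epsilon^a/\pi^a+q(x^a)^\sigma\big)=1+q\sum_a\pi^a(x^a)^\sigma+O(t^2).
$$
The values at $q=\pm t$ lie on opposite sides of $1$. Hence $|c_s|\le t$ and $\|\pi^+/\pi-1\|_\infty\le C\delta$. Now (5.11) with $\tilde\pi=\pi^+$ gives
$$
\|\epsilon-(\pi^+-\pi)\|_\pi\le C\delta\,\|\pi^+-\pi\|_\pi.
$$
For small $\delta$ this implies $\|\pi^+-\pi\|_\pi\le2\|\epsilon\|_\pi$, and (5.13) follows.

**Step 4: the new value.** Let $e^+$ and $D^+$ be the quantities in (5.12) for $\pi^+$, so that $D^+\le C|\pi^+-\pi^*|^2$. With $Z=Z_\pi$ as before, put
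$$
b=Ze^+=D^++(\pi^+-\pi)\cdot\gamma Pe^+.
$$
Since $\pi^+-\pi$ is tangent, Cauchy–Schwarz and (5.10) give
$$
[b]\le[D^+]+C\|\pi^+-\pi\|_\pi[V(e^+)]^{1/2}\le C\|\pi^+-\pi^*\|_\pi^2+C\delta[b].
$$
Absorbing the last term yields $\|e^+\|_\infty\le[b]\le C\Gamma^2\delta^4$. Together with (5.13), this proves (a).

**Step 5: positivity in Example III.** Take $n$ large enough that $\ell\ge2$. At least $n/2$ states are then idle. Put $t=\delta/3$, set $p_j=p=1/2-t$ on the chain, and keep the other states uniform.

The function $h$ is smooth and symmetric about $1/2$, with $h''(1/2)=4$. Hence $0\le-v_j\le2h(p)=4t^2+O(t^4)$, and $d(\pi)\le\delta$ for small $\delta$. Uniformly in $j$ and $n$,
$$
u_j=-h'(p)+\gamma v_{j+1}=4t+O(t^2),\qquad g_j:=u_j/h''(p)\ge t/2 .
$$

The matrix $\Delta$ is supported on the chain and has zero diagonal. For $i<j$,
$$
\Delta_{ij}=\gamma w_i(\gamma p)^{j-i-1}u_j\ge0.
$$
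Since $w_j\ge(\gamma p)^{j-i}w_i$, we have $\Delta_{ij}\le Ct\,2^{-(j-i)/2}\sqrt{\Lambda_{ii}\Lambda_{jj}}$. Summing over a row gives $\kappa\le Ct<1$.

Thus $K=-\Lambda^{-1}\Delta$ is entrywise nonnegative and has spectral radius below $1$, so $\epsilon=\sum_{i\ge0}K^ig\ge0$. It follows that $m\ge0$ and $y\ge0$ on the chain, while $y_{\mathsf o}=0$. Equation (2.3) then gives $\epsilon_j\ge(1+m_j)g_j$.

**Step 6: amplification along the chain.** Differentiating $w_{j+1}=1/n+\gamma p_jw_j$ gives $m_1=0$ and, for $j<\ell$,
$$
m_{j+1}=\Big(1-\frac1{nw_{j+1}}\Big)\Big(m_j+\frac{\epsilon_j}p\Big)\ge\Big(1-\frac1{nw_{j+1}}\Big)\big((1+t)m_j+t\big).
$$
We have $w_j\ge(\gamma/4)^j$ and $(4/\gamma)^\ell\le n/3$, so $\sum_{j\le\ell}1/(nw_j)\le1/2$. By induction,
$$
m_\ell\ge\tfrac12\big((1+t)^{\ell-1}-1\big).
$$
In particular $m_\ell\ge t/2$, and $m_\ell\ge\frac12(n^{c'\delta}-1)$ for a suitable $c'>0$.

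At state $\ell$ both actions lead to $\mathsf o$. Thus $u_\ell=-h'(p)$ and $\epsilon_\ell=(1+m_\ell)g_\ell$, with $g_\ell=t+O(t^3)$. For small $t$, the two updates give
$$
\text{(M):}\quad h'(p_\ell^+)=m_\ell|h'(p)|\ge3tm_\ell,\qquad\text{(A):}\quad p_\ell^+-\tfrac12=(1+m_\ell)g_\ell-t\ge\tfrac14tm_\ell .
$$
In either case, $p_\ell^+-1/2$ is at least a positive constant times $\min\{1,tm_\ell\}$. Since $d(\pi^+)\ge2(p_\ell^+-1/2)$, part (b) follows after decreasing $c'$. ∎

## 6 Conclusion and Discussion

Discarding the remainder of the Hessian is necessary for the worst-case guarantees of the approximate Newton method. Once the remainder is restored, the unit-step iteration can cycle, line searches can stall on a strongly concave problem, and the flow can break down from an almost optimal start. Locally, the loss is exactly of order $\log|S|$.

The examples also limit what a spectral comparison of preconditioners can prove. In Theorem 2.3, $\Lambda$ and $D^2E$ agree everywhere to any prescribed relative accuracy, yet under exact line search only $\Lambda$ gives a convergent method.

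Some cases remain open. Theorem 2.2 does not cover $0<\alpha<1$ or $\alpha\le-1$. Theorem 2.3 is proved only for the KL divergence and the additive update, and we do not know whether its iteration count is sharp for the best choice of step sizes. Our results also do not address trust region or cubic regularized methods, which change the direction of the step as well as its length.
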